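# ON THE OPTIMAL SOLUTION OF LINEAR SYSTEMS FROM POLYNOMIAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Krylov information is compared with adaptive polynomial information, in which each datum is the value of an arbitrary polynomial of degree at most $d$ in the entries of the matrix. For symmetric $n\times n$ matrices with $\|I-A\|\le\rho$, a residual of $\rho^{k+1}$ is guaranteed by $k$ matrix-vector multiplications, or by $n\lceil k/d\rceil$ such data. We prove that, if $\rho$ is small enough in terms of $n$ and $d$, every deterministic algorithm with this guarantee needs at least
$$\frac{nk}{d}\left(1-17d\sqrt{k/n}\right)$$
data. In this regime, taking Krylov steps $d$ at a time is asymptotically optimal, constant included, whenever $d$ divides $k$ and $k=o(n/d^2)$.

Two further bounds require no smallness of $\rho$. On the class of all symmetric positive definite matrices, a deterministic algorithm needs at least $n^2/(36d^2)-n-1$ data to guarantee any residual below one. With at most $n^2/(36d^2)$ data, a randomized algorithm finds a prescribed component of the exact solution with probability zero, for almost every symmetric matrix.

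## 1. INTRODUCTION

How many numbers must be learned about a matrix $A$ in order to solve $Ax=b$? We investigate this question when the numbers may depend nonlinearly on $A$.

Traub and Woźniakowski [14] showed that the minimal residual algorithm makes almost the best use of the Krylov information $b,Ab,\dots,A^kb$. They left open whether this information is itself optimal. In particular they asked about arbitrary adaptive linear functionals of $A$, and about the number of functionals needed for the exact solution.

For matrix-vector multiplications, optimality up to a constant factor is known. See Chou [2] and Nemirovsky [10] for deterministic algorithms, and Dereziński, Epperly and Meyer [3] and Shamir [13] for randomized ones. Among results on scalar data, Rabin [12] treated exact solution by scalar products. Dorn et al. [5] obtained randomized lower bounds, of order up to $n^2$, for minimizing a quadratic from its values. Kacham and Woodruff [7] bounded the number of rounds of general linear measurements in matrix recovery.

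In all these models the data are linear in $A$. This excludes quantities such as $\|Ax-b\|^2$, the entries of $A^TA$, traces of powers, and minors. Some restriction is necessary, however. Krieg, Novak and Ullrich [8] showed that logarithmically many adaptive continuous functionals recover a vector to any accuracy. A natural restriction is a bound $d$ on the degree. For $d=1$ we have the model proposed in [14], while for $d=n$ Cramer's rule uses only $n+1$ functionals. We know of no earlier lower bound that is superlinear in $n$ for any $d\ge2$.

One can take $d$ Krylov steps with $n$ functionals of degree $d$. Our main result says that, for deterministic algorithms and matrices sufficiently close to the identity, this rate of exchange is asymptotically the best possible, as long as the number of steps is $o(n/d^2)$. The required closeness depends on $n$ and $d$, and we do not estimate it. Thus the result identifies the optimal order of accuracy as $\|I-A\|\to0$. It is not sharp for a fixed condition number and growing $n$.

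The usual lower bound argument exhibits two indistinguishable matrices with different solutions. A count of the equations defining one set of indistinguishable matrices cannot take us beyond $n$, since the $n$ equations $Ax=b$ already fix the solution. We use instead the way neighboring sets fit together. After complexification, each of them contains a line from $A$ to a matrix of low rank. If the algorithm is accurate, neighboring sets nearly collide at the far end of this line. The degree bound limits how quickly they can approach one another.

Section 2 gives the definitions and the upper bounds. Section 3 constructs the lines. The main theorem is proved in Section 4 and applied to several classes of matrices. Section 5 treats randomized exact solution, and Section 6 lists open problems.

## 2. BASIC CONCEPTS

Let $F$ be a class of nonsingular real $n\times n$ matrices and let $b$ be a given unit vector. A vector $x$ is an *$\varepsilon$-approximation* if $\|Ax-b\|\le\varepsilon$. Vectors carry the Euclidean norm, and $\|\cdot\|$ on matrices is the spectral norm.

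*Adaptive polynomial information* of degree $d$ and cardinality $s$ consists of the numbers
$$y_i=q_i(A),\qquad i=1,\dots,s. \tag{2.1}$$
Here $q_i$ is a real polynomial of degree at most $d$ in the entries of $A$. Its coefficients are arbitrary functions of $b,y_1,\dots,y_{i-1}$. An *algorithm* chooses such information and returns an arbitrary function of $b,y_1,\dots,y_s$. No continuity is assumed and computation is free. Algorithms are deterministic except in Section 5.

Let $s_d(F,\varepsilon)$ be the least cardinality for which some algorithm finds an $\varepsilon$-approximation for every $A\in F$. Our basic class, called $F_2$ in [14], is
$$F(\rho)=\{A:\ A=A^T,\ \|I-A\|\le\rho\},\qquad 0<\rho<1.$$
Its *minimal residual* is
$$E_d(s,\rho)=\inf\{\varepsilon:\ s_d(F(\rho),\varepsilon)\le s\}.$$
Orthogonal similarity preserves $F(\rho)$ and the degrees of polynomials. Hence we may take $b=e_1$.

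**Remark 2.1.** Put $B=I-A$. Once a vector $x$ is known, each component of
$$x+(I+B+\dots+B^{d-1})(b-Ax)$$
is a polynomial of degree at most $d$ in $A$. Passing to this vector multiplies the residual by $B^d$. Starting from $x=b$, we obtain
$$E_d(s,\rho)\le\rho^{\,d\lfloor s/n\rfloor+1},\qquad s_d(F(\rho),\rho^{k+1})\le n\lceil k/d\rceil. \tag{2.2}$$
This is successive approximation, performed $d$ steps at a time. It does not use symmetry. ∎

**Remark 2.2.** A nonsingular symmetric system can be solved exactly with $n(\lceil n/d\rceil+3)$ functionals. First compute $v_i=A^dv_{i-1}$ for $i\le\lceil n/d\rceil$, with $v_0=b$. Each moment $b^TA^jb$, $1\le j\le2n$, has the form $v_i^TA^lv_{i'}$ with $l<d$, and so costs one functional. The moments determine the Gram matrix of $b,Ab,\dots,A^nb$. Hence they determine a polynomial $P$ of degree less than $n$ with $AP(A)b=b$. Finally, $P(A)b=\sum_iP_i(A)v_i$ with $\deg P_i<d$, which costs $n$ more functionals. ∎

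## 3. LINES OF INDISTINGUISHABLE MATRICES

A real level set of a polynomial need not contain a line, as $\operatorname{tr}A^2$ shows. We therefore work in the space $S_n$ of complex symmetric $n\times n$ matrices.

We use the following theorem of Dold [4]; see also [9, Section 6.2]. *If a nontrivial finite group acts on a $j$-connected space and acts freely and orthogonally on the sphere $S^j$, then there is no continuous equivariant map from the space to the sphere.*

**Lemma 3.1.** *Let $f_1,\dots,f_t$, $t\ge1$, be complex polynomials of degree at most $d$ on $S_n$. Let $X\in S_n$ have rank at least $6d\sqrt t$. Then there is $H\in S_n$ such that every $f_i$ is constant on the line $X+\tau H$, $\tau\in\mathbb C$, and*
$$\|H\|\le\|X\|,\qquad \operatorname{rank}(X+H)<\operatorname{rank}X.$$

**Proof.** Let $m=\operatorname{rank}X$. The Takagi factorization gives $X=CC^T$, where $C$ is $n\times m$ and $\|C\|^2=\|X\|$. We seek $H=-CNC^T$, where $N\in S_m$ has norm at most one and has $1$ as an eigenvalue. Any such $N$ gives the required norm and rank.

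For $1\le j\le d$, let $f_{ij}(N)$ be the coefficient of $\tau^j$ in $f_i(X-\tau CNC^T)$. It is homogeneous of degree $j$ in $N$. We must make these $dt$ forms vanish.

Choose a prime $p$ with $d<p\le2d$ and a primitive $p$-th root of unity $\zeta$. Put
$$\ell=\lceil\sqrt t\,\rceil,\qquad \Omega=\operatorname{diag}(I_\ell,\zeta I_\ell,\dots,\zeta^{p-1}I_\ell).$$
Let $\mathcal V$ be the set of real $m\times p\ell$ matrices of rank greater than $(p-1)\ell$. Since $(p-1)\ell<4d\sqrt t$, the complement of $\mathcal V$ is a finite union of manifolds of codimension at least
$$\ell\,\bigl(m-(p-1)\ell\bigr)>2dt.$$
By general position, $\mathcal V$ is $(2dt-1)$-connected.

For $V\in\mathcal V$, the $\ell$-th smallest eigenvalue $\delta$ of $V^TV$ is positive. With $\varphi(\lambda)=\max(\lambda,\delta)^{-1/2}$, define
$$Q=V\varphi(V^TV),\qquad N(V)=Q\,\Omega\,Q^T.$$
Then $N(V)$ is symmetric and continuous in $V$. The eigenvalues of $Q^TQ$ lie in $[0,1]$, so $\|N(V)\|\le1$. At most $\ell-1$ of them differ from $1$, while the fixed space of $\Omega$ has dimension $\ell$. Hence some $w\ne0$ satisfies $Q^TQw=\Omega w=w$. It follows that $N(V)Qw=Qw\ne0$.

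Let $\Pi$ be the cyclic block permutation with $\Pi\Omega\Pi^T=\zeta\Omega$. The cyclic group of order $p$ acts on $\mathcal V$ by $V\mapsto V\Pi$, and $N(V\Pi)=\zeta N(V)$. Therefore
$$V\longmapsto\bigl(f_{ij}(N(V))\bigr)_{i,j}\in\mathbb C^{dt}$$
is equivariant when the generator multiplies coordinate $(i,j)$ by $\zeta^j$. Since $1\le j<p$, this action is free on the unit sphere $S^{2dt-1}$. If the map had no zero, its normalization would contradict Dold's theorem. A zero supplies the required $N$. ∎

Applying the lemma repeatedly, at most $n$ times, yields

**Lemma 3.2.** *For $f_1,\dots,f_t$ as above and any $X\in S_n$, there is $X'\in S_n$ with*
$$f_i(X')=f_i(X)\ \text{ for all } i,\qquad \operatorname{rank}X'<6d\sqrt t,\qquad \|X'\|\le2^n\|X\|.$$

This is a complex, nonlinear analogue of the rank reduction of Barvinok [1] and Pataki [11].

## 4. OPTIMALITY OF KRYLOV STEPS

The following theorem should be compared with (2.2).

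**Theorem 4.1.** *For all $n$ and $d$ there is $\gamma=\gamma(n,d)\in(0,1)$ such that the following hold for every $\rho\in(0,1)$ and every $s\ge0$.*

*(i) If $\theta:=6d\sqrt{sd+n}\,/\,n<1$, then*
$$E_d(s,\rho)\ \ge\ \tfrac13\,(\gamma\rho)^{(ds/n+1)/(1-\theta)}.$$

*(ii) If $s\le n^2/(36d^2)-n$, then*
$$E_d(s,\rho)\ \ge\ \tfrac13\,(\gamma\rho)^{sd+n}.$$

**Proof.** Put $c=\lceil(1-\theta)n\rceil$ in case (i), and $c=1$ in case (ii). Only finitely many $s$ occur, so we fix one. It suffices to find $L\ge1$, independent of $\rho$ and $\varepsilon$, such that
$$(3\varepsilon)^c\ \ge\ \left(\frac{\rho}{4L}\right)^{sd+n} \tag{4.1}$$
whenever $0<\varepsilon\le1/3$ and $s_d(F(\rho),\varepsilon)\le s$.

We use four standard facts about semialgebraic sets [6].

- **(a)** Quantification over real variables preserves semialgebraicity.
- **(b)** A semialgebraic family of nonempty sets has a semialgebraic selection.
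- **(c)** A semialgebraic function on an open set is $C^1$ outside a closed null set.
- **(d)** For a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is continuous and monotone.

*Step 1. The algorithm may be taken semialgebraic.* A history $h_i=(q_1,y_1,\dots,q_i,y_i)$ is a point of a finite-dimensional space. Let $W_s$ consist of those $(\rho,\varepsilon,h_s)$ for which a single vector is an $\varepsilon$-approximation for all $A\in F(\rho)$ consistent with $h_s$. Working backwards, define
$$W_{i-1}=\{(\rho,\varepsilon,h_{i-1}):\ \exists q\ \forall y\ \ (\rho,\varepsilon,h_{i-1},q,y)\in W_i\}.$$
These sets are semialgebraic by (a), and $W_0$ contains every pair $(\rho,\varepsilon)$ under consideration. By (b), we can select the next polynomial on each $W_{i-1}$, and the output on $W_s$, semialgebraically. We use the resulting algorithm from now on.

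Write $A=I+\rho G$, where $G$ ranges over the open unit ball $U$ of real symmetric matrices. The numbers $y_i$, the coefficients of $q_i$, the output $x$, and the residual $r=Ax-b$ are semialgebraic functions of $(\rho,\varepsilon,G)$. Append the $n$ linear functionals
$$q_{s+j}(X)=e_j^TXx,\qquad y_{s+j}=q_{s+j}(A),\qquad j=1,\dots,n.$$
Their coefficients also depend only on earlier data.

*Step 2. A line through $A$.* There is $H\in S_n$ such that
$$\|H\|\le2^{n+2},\qquad \dim\ker(A+H)\ge c, \tag{4.2}$$
$$q_i(A+\tau H)=y_i\qquad\text{for all }\tau\in\mathbb C\text{ and } i\le s+n. \tag{4.3}$$
In case (ii), apply Lemma 3.1 at $A$ to $q_1,\dots,q_{s+n}$.

In case (i), consider the coefficients of the positive powers of $\tau$ in $q_i(A+\tau(X-A))$. They form $sd+n$ polynomials in $X$ of degree at most $d$, and all vanish at $X=A$. By Lemma 3.2 they vanish at some $X'$ of rank less than $\theta n$, with $\|X'\|\le2^{n+1}$. Take $H=X'-A$.

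By (b), we may choose $H$ as a semialgebraic function of $(\rho,\varepsilon,G)$. The last $n$ equations of (4.3) say that $Hx=0$.

*Step 3. A point with bounded derivatives.* Write $\partial$ for the differential with respect to $G$, extended complex linearly to $S_n$. Norms of linear maps and exterior forms on $S_n$ are induced by the Frobenius inner product, and are denoted by $|\cdot|$.

The entries of $H$ and of $r/\varepsilon$ are bounded uniformly in $(\rho,\varepsilon,G)$. By (d), their real and imaginary parts have uniformly bounded variation on segments parallel to the coordinate axes. Thus the integral of $|\partial H|+|\partial r|/\varepsilon$ over $U$ is bounded independently of $\rho$ and $\varepsilon$. Hence there is $L\ge1$, independent of $\rho$ and $\varepsilon$, such that
$$|\partial H|\le L,\qquad |\partial r|\le L\varepsilon \tag{4.4}$$
on a set of positive measure.

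Fix $\rho$ and $\varepsilon$. By (c), we can choose $G$ satisfying (4.4) near which all our functions are $C^1$ and each map $(y_1,\dots,y_i)$ has constant rank. All differentials below are taken at this point.

*Step 4. A form which does not change along the line.* The coefficients of $q_i$ are constant on the level sets of $(y_1,\dots,y_{i-1})$. By the constant rank theorem, their differentials are linear combinations of $\partial y_1,\dots,\partial y_{i-1}$.

Let $g_i(\tau)$ be the derivative of the polynomial $q_i$ at $A+\tau H$, with its coefficients held fixed. This is a linear form on $S_n$. Put
$$M_\tau=\partial(A+\tau H)=\rho\,\mathrm{Id}+\tau\,\partial H.$$
Differentiation of (4.3) gives
$$g_i(\tau)\circ M_\tau\ \in\ \partial y_i+\operatorname{span}_{\mathbb C}(\partial y_1,\dots,\partial y_{i-1}). \tag{4.5}$$
Let $J$ be the set of $i$ for which $\partial y_i$ is not a combination of its predecessors. Let $\nu\le s+n$ be its cardinality, and define
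$$\Theta=\bigwedge_{i\in J}\partial y_i\ne0,\qquad \omega(\tau)=\bigwedge_{i\in J}g_i(\tau).$$
The relations (4.5) are unit triangular. Consequently the pullback of $\omega(\tau)$ by $M_\tau$ satisfies
$$M_\tau^*\,\omega(\tau)=\Theta\qquad\text{for every }\tau\in\mathbb C. \tag{4.6}$$

*Step 5. An upper bound on $\omega(1)$.* For $|\tau|\le\rho/(2L)$, the map $M_\tau$ is invertible and $|M_\tau^{-1}|\le2/\rho$. By (4.6),
$$|\omega(\tau)|\le(2/\rho)^\nu|\Theta|$$
on this disk. Moreover, $\omega$ is a polynomial in $\tau$ of degree at most $s(d-1)$. Applying the maximum principle to $\tau^{-s(d-1)}\omega(\tau)$ outside the disk, we get
$$|\omega(1)|\le(2L/\rho)^{s(d-1)}\,(2/\rho)^\nu\,|\Theta|. \tag{4.7}$$

*Step 6. A lower bound on $\omega(1)$.* By (4.6), $\omega(1)\ne0$. Hence $\mathcal N=\operatorname{span}\{g_i(1):i\in J\}$ has dimension $\nu$.

We claim that $\mathcal N$ contains $g_i(1)$ for every $i\le s+n$. By (4.5) and (4.6), the pullback of $g_i(\tau)\wedge\omega(\tau)$ by $M_\tau$ is zero. Thus $g_i(\tau)\wedge\omega(\tau)=0$ for small $\tau$. Being a polynomial in $\tau$, it also vanishes at $\tau=1$, which proves the claim.

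Applying the claim to the appended functionals, we see that $\mathcal N$ contains all the forms
$$\lambda_u(X)=u^TXx,\qquad u\in\mathbb C^n.$$
Since $\|x\|\ge(1-\varepsilon)/\|A\|\ge1/3$, we have
$$|\lambda_u|=\tfrac12\|ux^T+xu^T\|_F\ \ge\ \|u\|\,\|x\|/\sqrt2\ \ge\ \|u\|/6.$$

Now let $u\in\ker(A+H)$. Differentiate the identity $(A+H)x=b+r$ and multiply on the left by $u^T$. The term containing $\partial x$ disappears, because $u^T(A+H)=0$. What remains is $\lambda_u\circ M_1=u^T\partial r$. By (4.4),
$$|\lambda_u\circ M_1|\le6L\varepsilon\,|\lambda_u|.$$

By (4.2), this inequality holds on a subspace of $\mathcal N$ of dimension $c$. Complete an orthonormal basis of that subspace to one of $\mathcal N$. Then $\omega(1)$ is a multiple, of modulus $|\omega(1)|$, of the exterior product of the basis. Since $|M_1|\le2L$, Hadamard's inequality and (4.6) give
$$|\Theta|\le(6L\varepsilon)^c(2L)^{\nu-c}|\omega(1)|=(3\varepsilon)^c(2L)^\nu|\omega(1)|. \tag{4.8}$$

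From (4.7) and (4.8),
$$1\le(3\varepsilon)^c(4L/\rho)^{\nu+s(d-1)}.$$
As $\nu\le s+n$, this proves (4.1). We take $\gamma=1/(4L)$, with $L$ the largest of the finitely many constants obtained. ∎

**Corollary 4.1.** *For all $n$ and $d$ there is $\rho_0>0$ such that, for $\rho\le\rho_0$ and $1\le k\le n$,*
$$\frac{nk}{d}\left(1-17d\sqrt{k/n}\right)\ \le\ s_d\bigl(F(\rho),\rho^{k+1}\bigr)\ \le\ n\left\lceil\frac kd\right\rceil. \tag{4.9}$$
*If $n\ge(34d)^2$, the middle term is also at least $nk/(4624\,d^3)$.*

**Proof.** The upper bound is (2.2). Let $s\ge0$ be smaller than the left side of (4.9). Then $17d\sqrt{k/n}<1$ and $sd+n<n(k+1)$. Hence
$$\theta<\theta_k:=6d\sqrt{(k+1)/n}<1.$$
Since $(k+1)\theta_k\le17dk\sqrt{k/n}$, we obtain
$$ds/n+1<(k+1)(1-\theta_k)<(k+1)(1-\theta).$$
The exponent in Theorem 4.1(i) is therefore less than $k+1$, and $E_d(s,\rho)>\rho^{k+1}$ for small $\rho$. There are finitely many pairs $(s,k)$, so one $\rho_0$ serves for all.

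For the last assertion put $k_0=n/(34d)^2\ge1$. If $k\le k_0$, the bound (4.9) is at least $nk/(2d)$. If $k>k_0$, use monotonicity in $\varepsilon$ and apply (4.9) with $\lfloor k_0\rfloor\ge k_0/2$ in place of $k$. ∎

Thus, for fixed $d$, large $n$ and $\rho\le\rho_0(n,d)$, the optimal cardinality has order $nk$ throughout $1\le k\le n$. For $d=1$ and $k=o(n)$, Krylov information is then optimal among adaptive linear information up to a factor $1+o(1)$. The corollary also holds for nonsymmetric matrices with $\|I-A\|\le\rho$, since this class contains $F(\rho)$ and Remark 2.1 applies to it.

**Example 4.1. HIGH ACCURACY.** Let $F$ contain $F(\rho)$ for some $\rho>0$. This holds for the symmetric positive definite, the symmetric, and the general matrices with condition number at most $M$, for any $M>1$. By Theorem 4.1(ii),
$$s_d(F,\varepsilon)>\frac{n^2}{36d^2}-n$$
for all $\varepsilon$ below a positive threshold depending on $n$, $d$ and $\rho$. For fixed $d$ and large $n$, this is a fixed fraction of the cost of reading the whole matrix. ∎

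**Example 4.2. LOW ACCURACY AND LARGE CONDITION NUMBER.** Let $F$ be the class of all symmetric positive definite matrices. Then, for every $\varepsilon\in(0,1)$,
$$s_d(F,\varepsilon)>\frac{n^2}{36d^2}-n-1. \tag{4.10}$$

To see this, take $b=e_1$ and $T=\operatorname{diag}(1,t,\dots,t)$ with $t\ge1$. Given $A\in F(1/2)$, run an algorithm for $F$, of cardinality $s$, on $TAT$. Its functionals are polynomials of degree at most $d$ in $A$. If it returns $x$, then $z=Tx$ satisfies $\|T(Az-b)\|\le\varepsilon$.

One more functional gives $\alpha=e_1^TAz\ge1-\varepsilon$. The residual of $z/\alpha$ is at most $\varepsilon/(t(1-\varepsilon))$. If $s+1\le n^2/(36d^2)-n$, this contradicts Theorem 4.1(ii) for large $t$.

Since $\operatorname{cond}(TAT)\le3t^2$, the bound (4.10) persists when the condition number is bounded by a sufficiently large $M(n,d,\varepsilon)$. ∎

**Example 4.3. A CLASS ON WHICH NONLINEARITY HELPS.** The conclusion of Corollary 4.1 does not extend to every orthogonally invariant class. Let $F$ consist of the matrices $I+B$, where $B$ is positive semidefinite of rank at most $k<n$. For small $\varepsilon$, the minimal residual algorithm can need $k+1$ steps. By [14, Theorem 3.1], any algorithm using Krylov information then needs at least $k$ multiplications, that is, $nk$ numbers.

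Quadratic information does better. Suppose a nonsingular principal submatrix $W$ of $B$ is known, and let $C$ consist of the corresponding columns of $B$. Any sum of diagonal entries of the positive semidefinite matrix $B-CW^{-1}C^T$ is a functional of degree two. By bisection, $O(\log n)$ such sums either show that this matrix is zero or locate a positive diagonal entry. In the latter case we enlarge $W$ by reading at most $k$ entries.

Starting from the empty submatrix, after at most $k$ enlargements we have $B=CW^{-1}C^T$, and so
$$A^{-1}b=b-C(W+C^TC)^{-1}C^Tb.$$
Now evaluate $C^TC$, then $C^Tb$, and finally one product with $C$. The total is $n+O(k^2+k\log n)$ functionals of degree at most two. ∎

## 5. EXACT SOLUTION AND RANDOMIZATION

For exact solution we can allow randomization, and we need ask for only one component. A *randomized algorithm* chooses its polynomials and its output as Borel functions of the preceding data and a random seed.

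**Theorem 5.1.** *Let $a\ne0$ be a real vector and let $1\le s\le n^2/(36d^2)$. Fix a randomized algorithm using $s$ functionals of degree at most $d$. For almost every real symmetric $A$, it returns $a^TA^{-1}b$ with probability zero.*

**Proof.** By Fubini's theorem we may fix the seed. Let $\xi$ be the output and put $D=n(n+1)/2$.

For a run on $A$, let $K_i\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $a$ and $b$, the numbers $y_1,\dots,y_i$, and the coefficients of $q_1,\dots,q_{i+1}$. For $i=s$, use $\xi$ in place of $q_{s+1}$. These fields are countable. Let $\nu$ be the number of $i$ with $y_i\notin K_{i-1}$. Write $\operatorname{td}(X/K)$ for the transcendence degree of the entries of $X$ over $K$.

Let $Y=\{X\in S_n:\ q_i(X)=y_i,\ i\le s\}$. For $X\in Y$ we have $y_i\in K_{i-1}(X)\cap K_i$. Hence $\operatorname{td}(X/K_{i-1})\ge\operatorname{td}(X/K_i)$, with strict inequality when $y_i\notin K_{i-1}$. Summation gives
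$$\operatorname{td}(X/K_0)\ge\operatorname{td}(X/K_s)+\nu,\qquad X\in Y. \tag{5.1}$$
In particular, $\dim Y\le D-\nu$.

Next we show that, on any connected real analytic manifold $\mathcal M$ of symmetric matrices, almost every $A$ satisfies
$$\operatorname{td}(A/K_s)+\nu\ge\dim\mathcal M. \tag{5.2}$$
The exceptional set is Borel, since algebraic dependence is expressed through countably many polynomial equations. We use induction on $s$, allowing any countable set of extra constants in $K_0$.

For $s=0$, there are countably many varieties over $K_0$ of dimension less than $\dim\mathcal M$, and each meets $\mathcal M$ in a null set. Let $s>0$. If $q_1$ is constant on $\mathcal M$, apply the hypothesis to the rest of the algorithm. Otherwise, apart from a null set, $\mathcal M$ is covered by countably many boxes in which $q_1$ is a coordinate. Apply the hypothesis on each slice $q_1=y_1$. The dimension drops by one, but almost every $y_1$ lies outside $K_0$ and contributes one to $\nu$. Fubini's theorem proves (5.2).

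Take a nonsingular $A$ satisfying (5.2) with $\dim\mathcal M=D$. Then $A$ is a generic point, over $K_s$, of an irreducible component $Z$ of $Y$ of dimension $D-\nu$. It lies on no other component. The line through $A$ supplied by Lemma 3.1 therefore lies in $Z$, and it contains a singular matrix.

Thus the determinant vanishes somewhere on $Z$, but not identically. Its zero set in $Z$ has dimension $D-\nu-1$. Let $X$ be a generic point over $K_s$ of a component of this zero set. By (5.1),
$$\operatorname{td}(X/K_0)\ge D-1. \tag{5.3}$$

Suppose that $\xi=a^TA^{-1}b$. The polynomial $a^T\operatorname{adj}(\cdot)\,b-\xi\det(\cdot)$ has coefficients in $K_s$ and vanishes at $A$, hence on $Z$. It follows that
$$\det X=0,\qquad a^T\operatorname{adj}(X)\,b=0.$$
The symmetric determinant is irreducible, and the second polynomial is nonzero and of lower degree. Their common zeros form a variety over $K_0$ of dimension at most $D-2$. This contradicts (5.3). ∎

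## 6. OPEN PROBLEMS

The main limitation of Theorem 4.1 is the constant $L$ of Step 3, for which we have given no explicit bound. It is the only reason why $\rho_0$ in Corollary 4.1 may be extremely small. We expect the order of the cardinality to persist without this restriction.

**Conjecture 6.1.** *For fixed $d$, and for symmetric positive definite matrices with condition number at most $M$, the optimal cardinality has order $n\min(n,\sqrt M\log(1/\varepsilon))$, uniformly for $M\ge4$ and $\varepsilon\le1/10$.*

Two other questions remain. First, for exact solution the bounds $n^2/(36d^2)$ and $n(\lceil n/d\rceil+3)$ differ by a factor of order $d$ when $d\le n$. The sharp estimate (4.9) suggests that the upper bound has the right order. Second, Step 1 relies on a guarantee for every matrix of the class. We have not proved the bounds of Section 4 for randomized algorithms.
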